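# Sharp Exact Penalty Exponents for Product Residuals in Generic Families of Nonlinear Programs and Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Luo, Pang, and Ralph and of Lin and Fukushima show that, for compact subanalytic problems, an unspecified power $r^{1/\gamma}$ of the residual is an exact penalty. We determine this power for generic $k$-parameter families of problems on a compact subanalytic set, with an objective that is Hölder continuous with order $p$. If the residual is a sum of monomials in the constraint violations, of total degree at most $\nu$ and of degree at most $\sigma$ in each violation, then every $\gamma\ge\max\{\nu,\sigma(k+1)\}/p$ works for every feasible member of the family. For equilibrium constraints with the usual Karush–Kuhn–Tucker residual, every $\gamma\ge\max\{2,k+1\}/p$ works, provided that the lower-level constraints are smooth and convex and that some optimal solution has a multiplier in the chosen compact set. Neither bound can be lowered in general. The constraint functions need not be subanalytic.

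**Key Words.** Mathematical programs with equilibrium constraints, exact penalty functions, complementarity residuals, generic families, subanalytic sets, error bounds.

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) seeks the best point among the solutions of a parametric variational inequality. Once the variational inequality is replaced by its Karush–Kuhn–Tucker (KKT) system, infeasibility is measured by a residual $r$ that contains products of multipliers and constraint values. Similar products arise from vanishing, switching, and cardinality constraints.

Luo, Pang, and Ralph (Ref. 1) proved that some power $r^{1/\gamma}$ is an exact penalty when the constraints are subanalytic on a compact set and the objective is Lipschitz continuous; see also Ref. 3. Lin and Fukushima (Ref. 2) extended this to Hölder continuous objectives. They obtain a value of $\gamma$ only by assuming an error bound or a form of strong convexity. Unbounded sets were treated later in Ref. 4. For polynomial data, explicit exponents follow from Refs. 5–7. These grow exponentially with the dimension, which is unavoidable in the worst case.

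At the other extreme, a single generic problem is regular (Refs. 8–10). In a family of problems, however, degenerate members survive perturbation. Hamada, Hayano, and Teramoto (Refs. 11–12) classified the smooth equality and inequality constraints that occur in generic families with at most four parameters, and determined which constraint qualifications they satisfy. Complementarity systems are not generic as systems of equalities and inequalities, so they lie outside that classification.

We find the sharp exponent for product residuals and any number $k$ of parameters. Two effects must be paid for. A product of $q$ factors requires an error bound of order $q$, even for regular data. A single constraint in a generic $k$-parameter family may require order $k+1$. Estimating one effect after the other gives $q(k+1)$. We show that the true order is
$$\max\{q,\ k+1\},$$
whatever the numbers of variables and constraints. For the MPEC residual of Ref. 2, Theorem 3.1, the order is $\max\{2,k+1\}$. The latter result needs an additional argument, because the KKT system contains both the constraints and their gradients, and the multipliers cannot be perturbed.

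These results hold outside an exceptional set, whose codimension we bound. Genericity refers to perturbations of all the constraint functions, and the penalty parameter may depend on the member of the family. In the MPEC case, we require more smoothness of the lower-level constraints than Ref. 2 does.

Several ingredients are classical. Alternative (I) of Lemma 2.2 is the failure of a condition of Kuo's type (Ref. 13), and deriving it by perturbed minimization is standard in error bound theory (Ref. 14). The use of exceptional sets of jets of growing codimension goes back to Thom and Tougeron; see Ref. 15. For residuals without products, alternative (I) is all that is needed. Our main contribution is alternative (II) and its use: each factor of a product supplies its own multiplier, and the resulting conditions on the data are independent.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_j$ for the unit vectors, and $D$ for Jacobians. Also,
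$$(u)_+=\max\{0,u\},\qquad \operatorname{dist}(x,W)=\inf_{x'\in W}\|x-x'\|.$$
Hölder orders $p$ lie in $(0,1]$. Indices of sequences are suppressed, and $O$ and $o$ refer to the limit along the sequence.

**Definition 1.1.** See Ref. 16. A set or mapping is *definable* if it is globally subanalytic.

Semialgebraic sets, compact subanalytic sets, and continuous subanalytic mappings on the latter are definable. We use the following facts from Ref. 16.

- First-order formulas in definable sets give definable sets, and definable families of nonempty sets have definable selections.
- Finitely many definable sets admit compatible finite $C^1$ cell decompositions and Whitney stratifications. Definable mappings are piecewise $C^1$.
- Dimension is not increased by closure or by definable mappings, and it obeys the fiber dimension formula.
- As $\tau\downarrow0$, a definable function of $\tau$ is eventually zero or asymptotic to $c\tau^a$, with $c\ne0$ and $a$ rational.

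**Definition 1.2.** A *factor with index $j$* is one of the functions $(w_j)_+$ and $(-w_j)_+$ on $\mathbb R^m$. A *term* is a nonempty product $\prod_{j\in J}\chi_j^{a_j}$, where $\chi_j$ is a factor with index $j$ and $a_j>0$. A *monomial residual of type $(\nu,\sigma)$* is a finite sum of terms, each satisfying
$$\sum_{j\in J}a_j\le\nu,\qquad \max_{j\in J}a_j\le\sigma.$$

**Definition 1.3.** Let $\mathcal P_N^m$ be the space of polynomial mappings of degree at most $N$ with values in $\mathbb R^m$. The *jet* of a $C^N$ mapping $\phi$ at $\bar x$ is $j^N\phi(\bar x)=(\bar x,P)$, where $P\in\mathcal P_N^m$ and $P(x-\bar x)$ is the Taylor polynomial of $\phi$.

**Definition 1.4.** A vector $\zeta$ is a *Fréchet normal* to a set $G$ at $v\in G$ if $\zeta^T(v'-v)\le o(\|v'-v\|)$ as $v'\to v$ in $G$.

Such a vector is orthogonal to every $C^1$ curve in $G$ passing through $v$. If a $C^1$ function has a local minimum on $G$ at $v$, then its negative gradient is a Fréchet normal there.

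## 2. Penalty Results for Nonlinear Programs with Product Residuals

Fix a compact subanalytic set $X\subseteq\mathbb R^n$ and a continuous subanalytic mapping $\phi^0:X\to\mathbb R^m$, possibly zero. Given a smooth mapping $\phi:\mathbb R^n\to\mathbb R^m$ and a monomial residual $R$, we study the problem
$$\min\ \theta(x)\quad\text{s.t.}\quad x\in X,\quad r(x):=R(\phi^0(x)+\phi(x))=0,\tag{1}$$
together with the penalty problem
$$\min\ \theta(x)+\alpha r(x)^{1/\gamma}\quad\text{s.t.}\quad x\in X.\tag{2}$$
Ordinary inequality and equality constraints correspond to
$$R(w)=\sum_{j\le m_1}(w_j)_++\sum_{j>m_1}|w_j|.\tag{3}$$
In this notation, Theorem 2.5 of Ref. 2 reads as follows.

**Theorem 2.1.** Let $R$ be given by (3), let $\phi=0$, let $\theta$ be Hölder continuous on $X$, and let (1) be feasible. Then there are $\alpha^*,\gamma^*>0$ such that (1) and (2) have the same solutions for all $\alpha\ge\alpha^*$ and $\gamma\ge\gamma^*$.

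Our first result allows products and nonsubanalytic data, and it identifies $\gamma^*$.

**Theorem 2.2.** For each integer $N\ge1$, there is a closed definable set $\Sigma_N\subseteq\mathbb R^n\times\mathcal P_N^m$ of codimension at least $n+N$, depending only on $X$, $\phi^0$, and $N$, with the following property.

Let $R$ be a monomial residual of type $(\nu,\sigma)$, let $\theta$ be Hölder continuous with order $p$ on $X$, and let $\phi$ be $C^N$. Suppose that (1) is feasible and that $j^N\phi(\bar x)\notin\Sigma_N$ for every optimal solution $\bar x$. Then the conclusion of Theorem 2.1 holds with
$$\gamma^*=\max\{\nu,\sigma N\}/p.$$

The proof uses four lemmas. In view of Section 3, we state them with an auxiliary variable $\lambda\in\mathbb R^l$; problem (1) is the case $l=0$. Let $\Phi:\mathbb R^n\times\mathbb R^l\to\mathbb R^m$ be $C^1$, and put
$$w(x,\lambda)=\phi^0(x)+\Phi(x,\lambda),\qquad r(x,\lambda)=R(w(x,\lambda)),$$
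$$W=\{x\in X: r(x,\lambda)=0\text{ for some }\lambda\},\qquad \gamma_0=\max\{\nu,\sigma N\}.$$
We say that *the error bound holds at* $\bar x\in W$ if, for each bounded set $\Lambda\subseteq\mathbb R^l$, there is a constant $c$ such that
$$\operatorname{dist}(x,W)^{\gamma_0}\le c\,r(x,\lambda)\quad\text{for all }x\in X\text{ near }\bar x\text{ and all }\lambda\in\Lambda.\tag{4}$$

The first lemma is the usual passage from an error bound to exactness.

**Lemma 2.1.** Let $\Lambda$ be compact, let $\theta$ be Hölder continuous with order $p$ on $X$, and let $\theta^*=\inf_W\theta$. Suppose that
$$S^*=\{(x,\lambda)\in X\times\Lambda: r(x,\lambda)=0,\ \theta(x)=\theta^*\}$$
is nonempty and that the error bound holds at $x$ whenever $(x,\lambda)\in S^*$. Then there is $\alpha^*$ such that $S^*$ is the set of minimizers of $\theta+\alpha r^{1/\gamma}$ on $X\times\Lambda$ for all $\alpha\ge\alpha^*$ and $\gamma\ge\gamma_0/p$.

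**Proof.** We have $\theta^*-\theta(x)\le L\operatorname{dist}(x,W)^p$, where $L$ is the Hölder constant. Since $S^*$ is compact, (4) gives
$$\theta^*-\theta\le C r^{p/\gamma_0}$$
on an open neighborhood of $S^*$ in $X\times\Lambda$. The points outside this neighborhood with $\theta\le\theta^*$ form a compact set on which $r>0$. Hence the inequality holds on all of $X\times\Lambda$ after $C$ is increased.

Let $\bar r=\max\{1,\max_{X\times\Lambda}r\}$ and $\alpha^*=C\bar r^{\,p/\gamma_0}+1$. For $\alpha$ and $\gamma$ as stated,
$$\theta+\alpha r^{1/\gamma}\ge\theta^*+r^{1/\gamma}.$$
The value $\theta^*$ is therefore the minimum, and it is attained exactly on $S^*$. □

Let $G$ be the graph of $\phi^0$. A tuple $\pi=(x,\lambda,\mu,\eta)$ is *admissible* if $x\in X$ and $(\eta,-\mu)$ is a Fréchet normal to $G$ at $(x,\phi^0(x))$. Its *defect* at $\bar x$ is
$$\Delta(\pi)=\sum_j|\mu_jw_j|+\|x-\bar x\|\,\|\eta+D_x\Phi^T\mu\|+(1+\|\lambda\|)\|D_\lambda\Phi^T\mu\|,$$
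where $w$ and $D\Phi$ are evaluated at $(x,\lambda)$. A *test sequence* is a sequence of admissible tuples with $x\to\bar x$, $x\ne\bar x$, $\lambda$ bounded, and $\mu\ne0$.

**Lemma 2.2.** If the error bound fails at $\bar x\in W$, then one of the following holds.

(I) Some test sequence satisfies $\Delta=o(\|\mu\|t^N)$, where $t=\|x-\bar x\|$.

(II) There are a term $T=\prod_{j\in J}\chi_j^{a_j}$ of $R$ and points $x^0\to\bar x$ with $t=\|x^0-\bar x\|>0$. For each $j\in J$, there are a test sequence $\pi^j=(x^j,\lambda^j,\mu^j,\eta^j)$, a positive sequence $\kappa_j$, and an integer $n_j\in[0,N]$. They satisfy:

- (a) $x^j-x^0=o(t)$, $\Delta(\pi^j)=O(1)$, and $\|\mu^j\|t^N=O(1)$.
- (b) $|\mu^j_j|=\kappa_j$. For $i\in J\setminus\{j\}$, we have $\mu^j_i=o(\kappa_i)$, and $\mu^j_i=0$ if $\chi_i$ occurs in no other term of $R$.
- (c) For integers $0\le b\le N$, we have $\kappa_jt^b\to\infty$ if and only if $b<n_j$.
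- (d) $\sum_{j\in J}n_j\ge N+1$ and $\max_{j\in J}n_j\ge2$.

**Proof.** *Step 1: Choice of a sequence.* Call a sequence $(x,\lambda)$ in $X\times\mathbb R^l$ *bad* if $x\to\bar x$, $\lambda$ is bounded, and
$$d:=\operatorname{dist}(x,W)>0,\qquad r=o(d^{\gamma_0}).$$
Bad sequences exist by assumption. Fix $M\ge N$ such that $Ma\ge\gamma_0$ for every exponent $a$ in $R$. Call a factor *negligible* along a sequence if its value is $o(d^M)$. A term containing a negligible factor is $o(d^{\gamma_0})$.

Choose a bad sequence $(x^0,\lambda^0)$ whose set $S$ of negligible factors has the largest possible cardinality. Put $w^0=w(x^0,\lambda^0)$, $d=\operatorname{dist}(x^0,W)$, and $t=\|x^0-\bar x\|\ge d$. By maximality, each factor outside $S$ is eventually positive at $w^0$. Define
$$\beta=R(w^0)/d^{\gamma_0}+\sum_{\chi\in S}\chi(w^0)/d^M,\qquad \epsilon=1/|\log\beta|,\qquad \delta=\epsilon d.$$
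Then $0<\beta\to0$, $\epsilon\to0$, and $\beta=o(\epsilon^a)$ for every $a$. Let $\omega_\chi=\beta d^M$ for $\chi\in S$, and let $\omega_\chi=\chi(w^0)$ otherwise.

*Step 2: Construction of test sequences.* Let $E\ge0$ be continuous functions on $\mathbb R^m$, one for each member of the sequence, with $E(w^0)=O(1)$. Let $(x,\lambda)$ minimize
$$E(w(x,\lambda))+\|x-x^0\|^2/\delta^2+\|\lambda-\lambda^0\|^2$$
on $X\times\mathbb R^l$. Then $E(w)=O(1)$, $\lambda$ is bounded, and $x-x^0=O(\delta)=o(d)$. In particular, $\operatorname{dist}(x,W)/d\to1$.

Suppose that $E$ is $C^1$ near $w$ and that $\sum_i|w_i\partial_iE(w)|\le2E(w)$. Put
$$\mu=(\delta/t)\nabla E(w),\qquad \eta=-D_x\Phi^T\mu-2(x-x^0)/(\delta t).\tag{5}$$
Regard the minimization as one over $G\times\mathbb R^l$. Its optimality conditions show that $(x,\lambda,\mu,\eta)$ is admissible and that
$$D_\lambda\Phi^T\mu=-2(\delta/t)(\lambda-\lambda^0).$$
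Hence $\Delta=O(1)$.

*Step 3: Every term contains a factor from $S$.* Take
$$E=\Big(\sum_{\chi\in S}\chi^2\Big)^{1/2}\Big/(\beta d^M).$$
At the minimizer, $E>0$ because $x\notin W$. Thus Step 2 applies, with $\|\nabla E\|=1/(\beta d^M)$. We obtain
$$\|\mu\|t^N=\epsilon d\,t^{N-1}/(\beta d^M)\ge\epsilon/\beta\to\infty,$$
which gives (I).

*Step 4: Some term $T=\prod_{j\in J}\chi_j^{a_j}$ contains no factor from $S$.* Let $S'$ consist of $S$ and all factors of the other terms. For each $j\in J$, carry out the minimization of Step 2 with
$$E_j=\chi_j/\omega_{\chi_j}+\epsilon^2\sum_{\chi\in S'\setminus\{\chi_j\}}(\chi/\omega_\chi)^2 .$$
At the minimizer, $\chi=O(\omega_\chi/\epsilon)$ for every $\chi\in S'$. So the factors in $S$ remain negligible. Every term other than $T$ remains $o(d^{\gamma_0})$, because it either contains such a factor or is $O(\epsilon^{-\nu}\beta d^{\gamma_0})$.

If a factor of $T$ vanished at infinitely many of these minimizers, they would form a bad sequence with more negligible factors than $(x^0,\lambda^0)$. Hence all factors of $T$ are eventually positive there, and the opposite factors with the same indices vanish nearby.

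Therefore $E_j$ is $C^1$ near the minimizer, and (5) gives a test sequence $\pi^j$ with $\Delta=O(1)$. Set
$$\kappa_j=\delta/(t\,\omega_{\chi_j}).$$
Differentiating $E_j$ gives $|\mu_j^j|=\kappa_j$ and $\mu^j_i=O(\epsilon\kappa_i)$ for $i\in J\setminus\{j\}$, with $\mu_i^j=0$ if $\chi_i\notin S'$. This proves (b).

If some $\|\mu^j\|t^N$ is unbounded, then (I) holds along a subsequence. Otherwise, (a) holds. Pass to a subsequence along which all $\kappa_jt^b$, $0\le b\le N$, converge in $[0,\infty]$. Let $n_j$ be the least $b$ for which the limit is finite. This gives (c).

Finally, $\prod_j(\kappa_jt^{n_j})^{a_j}$ is bounded, whereas $\sum_j a_j\le\gamma_0$ and $\delta\le t$ give
$$t^{\gamma_0}\prod_j\kappa_j^{a_j}\ \ge\ t^{\gamma_0}(\delta/t)^{\gamma_0}/T(w^0)\ \ge\ \epsilon^{\gamma_0}/\beta\to\infty.$$
Hence $\sum_ja_jn_j>\gamma_0$. Since $\gamma_0\ge\sigma N$, we get $\sum_j n_j>N$. Since $\gamma_0\ge\nu$, some $n_j$ exceeds 1. This proves (d). □

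Fix a definable Whitney stratification of $G$ in which each stratum is the graph of a $C^1$ restriction $\phi^0|_\Gamma$ to a $C^1$ manifold $\Gamma\subseteq X$. One is obtained by refining a partition on whose pieces $\phi^0$ is $C^1$.

Let $\bar x\in\Gamma$. A vector $\bar\mu\ne0$ is a *singular multiplier* at $\bar x$ if, for some $\bar\lambda$,
$$\bar\mu_jw_j(\bar x,\bar\lambda)=0\ \text{ for all }j,\qquad (\bar x,\bar\lambda)\text{ is a critical point of }\bar\mu^Tw\text{ on }\Gamma\times\mathbb R^l.\tag{6}$$

**Lemma 2.3.** If a test sequence satisfies $\Delta=o(\|\mu\|\,\|x-\bar x\|)$, then every cluster point of $\mu/\|\mu\|$ is a singular multiplier at $\bar x$.

**Proof.** Pass to a subsequence with $\mu/\|\mu\|\to\bar\mu$ and $\lambda\to\bar\lambda$. The three parts of $\Delta$ give, at $(\bar x,\bar\lambda)$,
$$\bar\mu_jw_j=0,\qquad \eta/\|\mu\|\to-D_x\Phi^T\bar\mu,\qquad D_\lambda\Phi^T\bar\mu=0.$$
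Each $(\eta,-\mu)$ is normal to the stratum through its base point. By Whitney's condition (a), the vector $(D_x\Phi^T\bar\mu,\bar\mu)$ is normal to the graph of $\phi^0|_\Gamma$ at $(\bar x,\phi^0(\bar x))$. This yields (6). □

Now let $\mathcal V$ be a finite-dimensional affine space of polynomial mappings from $\mathbb R^n\times\mathbb R^l$ to $\mathbb R^m$. A pair $(\bar x,P)\in X\times\mathcal V$ represents the system with $\Phi(x,\lambda)=P(x-\bar x,\lambda)$.

For a nonempty index set $A$, let $B_A$ be the definable set of pairs that have a singular multiplier at $\bar x$ with support $A$. Membership in $B_A$ depends only on the values and first derivatives along $\{\bar x\}\times\mathbb R^l$ of the components $\Phi_j$ with $j\in A$.

Let $H$ be a linear space of polynomial mappings with $\mathcal V+H=\mathcal V$. Call $(\bar x,P)$ *$H$-rigid* if, for every nonzero $\Psi\in H$ and every $\tau>0$, some admissible tuple satisfies
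$$\Delta<\tau\,|\mu^T\Psi(x-\bar x,\lambda)|.$$

**Lemma 2.4.** If $B_A$ is invariant under translation by $H$, then its $H$-rigid points form a definable set of dimension at most $\dim B_A-\dim H$.

**Proof.** We first recall a consequence of the Puiseux theorem with parameters (Ref. 17), together with a short proof. Consider finitely many definable functions $u(s,\tau)$ on $I\times(0,1)$, where $I$ is an open interval. They are $C^1$ on some rectangle $I'\times(0,\tau_0)$, and for all but finitely many $s\in I'$,
$$\partial_su(s,\tau)=O(|u(s,\tau)|)\quad\text{as }\tau\downarrow0.\tag{7}$$
Indeed, by cell decomposition we may assume that each $u$ and $\partial_su$ has constant sign on the rectangle. Suppose that (7) fails for infinitely many $s$. Then $u\ne0$, and $|\partial_su/u|\to\infty$ for all $s$ in an interval. Two points $s_1<s_2$ of that interval give the same rational leading exponent of $u(s,\cdot)$. Hence
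$$\int_{s_1}^{s_2}|\partial_su/u|\,ds=\big|\log\big(u(s_2,\tau)/u(s_1,\tau)\big)\big|$$
stays bounded, contradicting Fatou's lemma.

Rigidity is a first-order condition, so the rigid points form a definable set. By the fiber dimension formula, it suffices to show that each coset $\{\bar x\}\times(P+H)$ contains only finitely many of them.

Otherwise, some coset contains a definable $C^1$ curve $(\bar x,P_s)$ of rigid points with $\dot P_s\ne0$, where the dot denotes $\partial_s$. Select admissible tuples, depending definably on $(s,\tau)$, whose defects for $P_s$ satisfy
$$\Delta<\tau|\mu^T\dot P_s(x-\bar x,\lambda)|.\tag{8}$$
Put $v=\phi^0(x)$ and $w=v+P_s(x-\bar x,\lambda)$. Apply (7) to the components of $x-\bar x$, $\lambda$, $v$, and $w$. For some fixed $s$, we get
$$\dot x=O(\|x-\bar x\|),\qquad \dot\lambda=O(\|\lambda\|),\qquad \dot w_j=O(|w_j|).$$
The curve $s\mapsto(x,v)$ lies in $G$, so $\eta^T\dot x=\mu^T\dot v$. Differentiating $w$ therefore gives
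$$\mu^T\dot P_s=\mu^T\dot w-(\eta+D_xP_s^T\mu)^T\dot x-(D_\lambda P_s^T\mu)^T\dot\lambda=O(\Delta).$$
This contradicts (8) for small $\tau$. □

Replacing a $C^N$ mapping $\phi$ by its Taylor polynomial changes the defect of a test sequence by $o(\|\mu\|t^N)$, where $t=\|x-\bar x\|$. Hence its jet is $H$-rigid provided that, for each nonzero $\Psi\in H$, some test sequence for the original system satisfies
$$\Delta=o(|\mu^T\Psi|),\qquad \|\mu\|t^N=O(|\mu^T\Psi|).\tag{9}$$

**Proof of Theorem 2.2.** Take $l=0$, $\Phi=\phi$, and $\mathcal V=\mathcal P_N^m$.

Fix $\Gamma$ and $A$. Given $\bar x\in\Gamma$ and a unit vector $\bar\mu$ with support $A$, condition (6) consists of $|A|+\dim\Gamma$ independent affine equations on $P$. The pair $(\bar x,\bar\mu)$ ranges over a set of dimension $\dim\Gamma+|A|-1$. Hence
$$\dim B_A\le\dim\mathcal V-1.\tag{10}$$

Consider the finitely many pairs $(A,H)$ such that $H$ is spanned by mappings of the form (monomial)$\cdot e_j$, has dimension at least $N-1$, and leaves $B_A$ invariant. Let $\Sigma_N$ be the closure of the union, over these pairs, of the sets of $H$-rigid points of $B_A$. By (10) and Lemma 2.4,
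$$\dim\Sigma_N\le\dim\mathcal V-N.$$
Thus $\Sigma_N$ has codimension at least $n+N$.

By Lemma 2.1, it remains to show that $j^N\phi(\bar x)\in\Sigma_N$ whenever the error bound fails at $\bar x\in W$. We apply Lemma 2.2 and pass to subsequences freely.

Fix a coordinate $\xi$ of $x-\bar x$ such that $|\xi|\ge t/\sqrt n$ along the test sequence in case (I), or at $x^0$ in case (II). A nonzero polynomial $\psi(\xi)$ whose lowest term has degree $b$ is then of exact order $t^b$. In case (II), the ratio of its values at $x^j$ and $x^0$ tends to 1.

*Case (I).* Let $\mu/\|\mu\|\to\bar\mu$, and let $A$ be the support of $\bar\mu$. By Lemma 2.3, the jet lies in $B_A$. Choose $j\in A$, and let $H$ be spanned by $\xi^be_j$, $2\le b\le N$. This space has dimension $N-1$ and leaves $B_A$ invariant. Each of its nonzero elements satisfies (9).

*Case (II).* We may assume that one index $j^*$ always has the largest $\kappa_j$. By (c) and (d), $n_{j^*}\ge2$, so $\|\mu^{j^*}\|t\to\infty$. Lemma 2.3 applies to $\pi^{j^*}$ and gives a singular multiplier, with support $A$ say. By (b) and the choice of $j^*$,
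$$A\cap J\subseteq\{j^*\}.$$
Let $H$ be spanned by
$$\xi^be_{j^*}\quad(2\le b<n_{j^*}),\qquad \xi^be_j\quad(j\in J\setminus\{j^*\},\ 0\le b<n_j).$$
It leaves $B_A$ invariant, and $\dim H=\sum_j n_j-2\ge N-1$.

Let $\Psi=\sum_j\psi_je_j$ be a nonzero element of $H$, and let $\xi^0$ be the value of $\xi$ at $x^0$. Along a subsequence, one index $j$ maximizes $\kappa_j|\psi_j(\xi^0)|$. This maximum tends to infinity by (c). By (b),
$$|(\mu^j)^T\Psi(x^j-\bar x)|=(1+o(1))\,\kappa_j|\psi_j(\xi^0)|\to\infty.$$
In view of (a), the sequence $\pi^j$ satisfies (9).

In both cases, the jet is an $H$-rigid point of $B_A$, so it lies in $\Sigma_N$. □

**Example 2.1.** Since $|w_j|=(w_j)_++(-w_j)_+$, the following are monomial residuals with $\sigma=1$.

| Constraint | Residual | $\nu$ |
|---|---|---|
| $w_1\ge0,\ w_2\ge0,\ w_1w_2=0$ | $(-w_1)_++(-w_2)_++\lvert w_1w_2\rvert$ | 2 |
| $w_1\ge0,\ w_1w_2\le0$ | $(-w_1)_++(w_1w_2)_+$ | 2 |
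| fewer than $q$ of the $w_j$ are nonzero | $\sum_{\lvert J\rvert=q}\prod_{j\in J}\lvert w_j\rvert$ | $q$ |

Any number of these constraints may be imposed together, and they may share components.

## 3. Penalty Results for MPECs

Write $z=(x,y)\in\mathbb R^{n+m}$, and let $Z\subseteq\mathbb R^{n+m}$ be compact subanalytic. We turn to the problem
$$\min\ f(z)\quad\text{s.t.}\quad z\in Z,\quad y\in C(x),\quad (y'-y)^TF(z)\ge0\ \ \text{for all }y'\in C(x),\tag{11}$$
where $C(x)=\{y:g(x,y)\le0\}$ and $g$ has $l$ components. We assume that $F=F^0+\tilde F$, where $F^0$ is a fixed continuous subanalytic mapping on $Z$, possibly zero, and $\tilde F$ is smooth.

For a compact set $\Lambda\subseteq\mathbb R^l_+$, the penalty problem of Refs. 1–2 is
$$\min\ f(z)+\alpha\rho(z,\lambda)^{1/\gamma}\quad\text{s.t.}\quad(z,\lambda)\in Z\times\Lambda,\tag{12}$$
where
$$\rho(z,\lambda)=\Big\|F(z)+\sum_i\lambda_i\nabla_yg_i(z)\Big\|_1+\sum_i\big((g_i(z))_++\lambda_i|g_i(z)|\big).$$
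The *jet of the data* at $\bar z$ consists of $\bar z$ and the Taylor polynomials of $\tilde F$ and $g$, of degrees $N$ and $N+1$ respectively.

**Theorem 3.1.** For each integer $N\ge2$, there is a closed definable set
$$\Sigma'_N\subseteq\mathbb R^{n+m}\times\mathcal P_N^m\times\mathcal P_{N+1}^l$$
of codimension at least $n+m+N$, depending only on $Z$, $F^0$, $l$, and $N$, with the following property.

Let $\tilde F$ be $C^N$, let $g$ be $C^{N+1}$ with every $g_i(x,\cdot)$ convex, and let $f$ be Hölder continuous with order $p$ on $Z$. Suppose that
$$S^*=\{(z,\lambda)\in Z\times\Lambda: z\text{ solves (11)},\ \rho(z,\lambda)=0\}$$
is nonempty and that the jet of the data at $z$ lies outside $\Sigma'_N$ whenever $(z,\lambda)\in S^*$. Then there is $\alpha^*$ such that $S^*$ is the solution set of (12) for all $\alpha\ge\alpha^*$ and $\gamma\ge N/p$.

Ref. 2 assumes feasibility and the constraint qualification SBCQ. Under those assumptions, a sufficiently large $\Lambda$ contains a multiplier for every feasible point (Ref. 1, Theorem 1.3.5). Our conclusion then says that $z$ solves (11) if and only if $(z,\lambda)$ solves (12) for some $\lambda$.

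**Proof.** *Step 1: An enlarged class of systems.* Introduce an additional $C^N$ mapping $q:\mathbb R^{n+m}\to\mathbb R^l$. We apply Section 2 with $Z$ in place of $X$, with $\phi^0=(F^0,0,0)$, and with
$$\Phi(z,\lambda)=\Big(\tilde F(z)+\sum_i\lambda_i\nabla_yg_i(z),\ \ g(z),\ \ \lambda+q(z)\Big).\tag{13}$$
Split $w=(w',w'',w''')$ and $\mu=(\mu',\mu'',\mu''')$ accordingly, and take
$$R(w)=\|w'\|_1+\sum_i\big[(w''_i)_++(-w'''_i)_++(-w''_i)_+(w'''_i)_+\big].$$
This residual has type $(2,1)$, so $\gamma_0=N$.

Let $\mathcal V$ be the affine space of mappings (13) with $(\tilde F,g,q)\in\mathcal P_N^m\times\mathcal P_{N+1}^l\times\mathcal P_N^l$. Replacing the data by their Taylor polynomials changes $\Phi$ and $D_\lambda\Phi$ by $o(t^N)$, and $D_z\Phi$ by $o(t^{N-1})$, uniformly for bounded $\lambda$. Thus (9) remains a sufficient condition for rigidity of the jet.

We check (10). Criticality in $\lambda$ in (6) reads
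$$\nabla_yg_i(\bar z)^T\bar\mu'+\bar\mu'''_i=0,\qquad i=1,\dots,l.\tag{14}$$
If $\bar\mu'=0$, then $\bar\mu'''=0$. Condition (6) then concerns $g$ alone and does not involve $\bar\lambda$, so the count in Section 2 applies.

If $\bar\mu'\ne0$, then for fixed $(\bar z,\bar\lambda,\bar\mu)$, condition (6) consists of $l+|A|+\dim\Gamma$ independent affine equations. Indeed, they can be solved in turn for arbitrary right-hand sides: first (14) through the linear part of $g$, then the value equations through the constant terms, and finally criticality along $\Gamma$ through the linear part of $\tilde F$. With $\|\bar\mu\|=1$, the triple $(\bar z,\bar\lambda,\bar\mu)$ has $\dim\Gamma+l+|A|-1$ parameters. Hence (10) holds again.

Define $\tilde\Sigma\subseteq\mathbb R^{n+m}\times\mathcal V$ as in the proof of Theorem 2.2. The spaces $H$ are now spanned by perturbations that add a monomial to one component of $(\tilde F,g,q)$. By Lemma 2.4, $\tilde\Sigma$ has codimension at least $n+m+N$. In Steps 2 and 3, we show that the jet of $(\tilde F,g,q)$ lies in $\tilde\Sigma$ if the error bound fails at $\bar z\in W$.

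*Step 2: Choice of a leading test sequence.* Using Lemma 2.2, we choose a test sequence $\pi$, an integer $K$, and a space $H_2$. As before, $\xi$ is a coordinate of $z-\bar z$ of exact order $t$.

In case (I), take the given sequence, $K=N$, and $H_2=\{0\}$.

In case (II), the term $T$ has more than one factor, because $n_j\le N<\sum_j n_j$. Hence $T=(-w_i'')_+(w_i''')_+$ for some $i$. Denote the test sequences and integers of its two factors by $\pi^g,n_g$ and $\pi^q,n_q$, respectively. Both integers are positive, and neither factor occurs in another term.

- If $n_g\ge2$, take $\pi=\pi^g$ and $K=n_g-1$. Let $H_2$ add to $q_i$ the polynomials in $\xi$ of degree less than $n_q$.
- If $n_g=1$, then $n_q=N$. Take $\pi=\pi^q$ and $K=N-1$. Let $H_2$ add constants to $g_i$.

In every case, along $\pi$,
$$1\le K\le N,\qquad \Delta=o(\|\mu\|t^K),\qquad K-1+\dim H_2\ge N-1.\tag{15}$$
In case (II), $H_2$ changes only one component of $\Phi$, and the corresponding component of $\mu$ vanishes along $\pi$ by (b). By (a)–(c), every nonzero element of $H_2$ satisfies (9) along the other test sequence.

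Let $\mu/\|\mu\|\to\bar\mu$ along $\pi$, and let $A$ be the support of $\bar\mu$. By Lemma 2.3, the jet lies in $B_A$. This set is invariant under $H_2$.

*Step 3: The remaining directions.* After passing to a subsequence, one of the following three cases occurs, and the index $h$ below is fixed. We define a space $H_1$ by listing its generators.

(A) $\bar\mu'\ne0$. Choose $h$ with $\bar\mu'_h\ne0$, and add $\xi^b$ to $\tilde F_h$ for $2\le b\le K$.

(B) $\bar\mu'=0$ and $t\|\mu\|=O(\|\mu'\|)$. Let $h$ maximize $|\mu'_h|$, and add $\xi^b$ to $\tilde F_h$ for $1\le b\le K-1$.

(C) $\mu'=o(t\|\mu\|)$. By (14), $\bar\mu''\ne0$. Choose $h$ with $\bar\mu''_h\ne0$, and add $\xi^b$ to $g_h$ for $2\le b\le K$.

In each case, $\dim H_1=K-1$. The components of $\Phi$ with indices in $A$ are changed only at order two or higher in $z-\bar z$, so $B_A$ is invariant under $H_1$. Moreover, along $\pi$,
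$$\|\mu\|t^K=O(|\mu^T\Psi|)\qquad\text{for each nonzero }\Psi\in H_1.\tag{16}$$
In cases (A) and (B), this follows from $\mu^T\Psi=\mu'_h\psi(\xi)$, where $\psi$ is the added polynomial. In case (C),
$$\mu^T\Psi=\mu''_h\psi+\lambda_h(\mu')^T\nabla_y\psi.$$
If the lowest term of $\psi$ has degree $b$, then the first summand has exact order $\|\mu\|t^b$ and the second is $o(\|\mu\|t^b)$. This proves (16).

Since $\mu^T\Psi=0$ along $\pi$ for $\Psi\in H_2$, the sum $H=H_1+H_2$ is direct. By (15), $\dim H\ge N-1$. An element of $H$ with nonzero $H_1$-component satisfies (9) along $\pi$, by (15) and (16). The nonzero elements of $H_2$ were treated in Step 2. Thus the jet is an $H$-rigid point of $B_A$ and lies in $\tilde\Sigma$.

*Step 4: Removal of $q$.* For any polynomial $q$, the data
$$\Big(\tilde F+\sum_iq_i\nabla_yg_i,\ g,\ q\Big)\tag{17}$$
give the system of $(\tilde F,g,0)$ with $\lambda$ replaced by $\lambda+q(z)$. The two systems have the same set $W$, and the error bound holds for both or for neither.

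Passing from $(\tilde F,g,q)$ to (17) induces a polynomial automorphism $\Theta$ of the jet space $\mathbb R^{n+m}\times\mathcal V$. Define
$$\Sigma'_N=\{\zeta:\Theta(\zeta,q)\in\tilde\Sigma\text{ for all }q\in\mathcal P_N^l\},$$
where $\zeta$ ranges over the jets of pairs $(\tilde F,g)$. This set is closed and definable. Since $\Sigma'_N\times\mathcal P_N^l\subseteq\Theta^{-1}(\tilde\Sigma)$, its codimension is at least $n+m+N$. If the error bound for $(\tilde F,g,0)$ fails at $\bar z\in W$, then it fails for every system (17), so the jet of the data lies in $\Sigma'_N$.

*Step 5: Exactness.* Let $q=0$. Then $W$ is the set of KKT points in $Z$, and by convexity each of them is feasible for (11). Since $S^*\ne\emptyset$, the optimal value of (11) equals $\inf_Wf$. Lemma 2.1 now gives the assertion with $r=R(w)$ in place of $\rho$. On $Z\times\Lambda$, we have $r\le\rho$, and the two functions have the same zeros. Hence the assertion also holds for $\rho$. □

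## 4. Some Properties Related to Generic Families

We now show that generic families avoid the exceptional sets and that the resulting exponents are sharp.

**Definition 4.1.** A *$k$-parameter family* is a collection of $C^N$ mappings $\phi_u$, $u\in\mathbb R^k$, whose jets depend continuously on $(u,x)$. Let $U=[-1,1]^k$. Families carry the topology of uniform convergence of jets on $U\times X$. Families of MPEC data $(\tilde F_u,g_u)$ are defined in the same way, using the jets of Section 3 and $U\times Z$.

**Theorem 4.1.** Let $N>k$.

(a) Suppose that the jets of $\phi_u$ are locally Lipschitz in $(u,x)$. Then, for almost every $P\in\mathcal P_N^m$, no jet of any $\phi_u+P$ lies in $\Sigma_N$.

(b) The families whose jets avoid $\Sigma_N$ on $U\times X$ form an open dense set.

If $N\ge2$, the same statements hold for MPEC data and $\Sigma'_N$, with $P\in\mathcal P_N^m\times\mathcal P_{N+1}^l$. Statement (b) then also holds within the class of families whose lower-level constraints are convex in $y$.

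**Proof.** (a) For $u\in\mathbb R^k$ and $(x,Q)\in\Sigma_N$, exactly one polynomial $P\in\mathcal P_N^m$ satisfies $j^N(\phi_u+P)(x)=(x,Q)$. It is locally Lipschitz in $(u,x,Q)$. The set $\mathbb R^k\times\Sigma_N$ is a finite union of $C^1$ manifolds of dimension at most
$$k+\dim\mathcal P_N^m-N<\dim\mathcal P_N^m.$$
Its image therefore has measure zero.

(b) Openness holds because $\Sigma_N$ is closed and $U\times X$ is compact. For density, mollify the family and apply (a) with a small $P$.

The proof for MPEC data is the same. To retain convexity, add $\epsilon\|y\|^2$ to each mollified constraint, and multiply $P$ by a smooth compactly supported function equal to 1 near $Z$. The perturbed constraints are convex in $y$ when $P$ is sufficiently small. □

Taking $N=k+1$ in Theorem 2.2 and $N=\max\{2,k+1\}$ in Theorem 3.1 gives the following.

**Corollary 4.1.** (a) For an open dense set of $k$-parameter families, the conclusion of Theorem 2.1 holds with
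$$\gamma^*=\max\{\nu,\sigma(k+1)\}/p$$
for every monomial residual of type $(\nu,\sigma)$, every objective that is Hölder continuous with order $p$, and every $u\in U$ for which (1) is feasible.

(b) For an open dense set of $k$-parameter families of MPEC data with lower-level constraints convex in $y$, the conclusion of Theorem 3.1 holds for
$$\gamma\ge\max\{2,k+1\}/p,$$
for every objective that is Hölder continuous with order $p$ and every $u\in U$ with $S^*\ne\emptyset$.

In particular, for Lipschitz objectives and under the assumptions of (b), the square-root penalty is exact throughout a generic one-parameter family.

**Theorem 4.2.** Let $k\ge0$ and $p\in(0,1]$.

(a) Let $R=\prod_{j=1}^m(w_j)_+^{a_j}$, $\nu=\sum_j a_j$, and $\sigma=\max_j a_j$. For a suitable cube $X$ and $\phi^0=0$, there is a nonempty open set of $k$-parameter families with the following property. Each has a feasible member, with $u\in U$, and an objective that is Hölder continuous with order $p$, such that no solution of (2) is feasible for (1) whenever $\alpha>0$ and $0<\gamma<\max\{\nu,\sigma(k+1)\}/p$.

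(b) The same holds for (11) and (12), with the threshold $\max\{2,k+1\}/p$, within the class of families whose lower-level constraints are convex in $y$. Here $Z$ is suitably chosen, $F^0=0$, and $\Lambda$ contains a multiplier for every feasible point.

**Proof.** Let $\gamma_0/p$ be the threshold in question. Take the objective $-\operatorname{dist}(\cdot,W)^p$, where $W$ is the feasible set. It suffices to find, for $s\downarrow0$, points at distance at least $cs$ from $W$ whose residual is $O(s^{\gamma_0})$, where $c>0$. The penalty function is negative at such points when $\gamma<\gamma_0/p$ and $s$ is small, whereas it is nonnegative at feasible points.

We use the standard unfolding
$$h_u(x)=x^{k+1}+\sum_{i=1}^ku_ix^{i-1},\qquad x\in[-1,1].$$
The mapping $(x,u)\mapsto(h_u,h_u',\dots,h_u^{(k)})(x)$ has a single zero, at the origin, and its Jacobian there is nonsingular. By degree theory, every sufficiently close family has a member $h$ whose derivatives of orders $0,\dots,k$ vanish at some $x^*\in(-1,1)$. Since $h^{(k+1)}>0$ on $[-1,1]$, Taylor's formula gives
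$$h(x)=c(x)(x-x^*)^{k+1},\tag{18}$$
with $c(x)$ positive and bounded.

(a) Suppose first that $\nu\ge\sigma(k+1)$. Take $X=[-1,1]^m$ and families close to $\phi_u(x)=x$. By Brouwer's theorem, each member takes the value $(s,\dots,s)$ for every $s\in[0,1/2]$. In particular, it is feasible. At such a point $r=s^\nu$, and Lipschitz continuity shows that the distance to $W$ is at least $cs$.

Otherwise, assume that $a_1=\sigma$. Take $X=[-1,1]$ and families close to $(h_u,1,\dots,1)$. For the member in (18), we have $x^*\in W\subseteq[-1,x^*]$. The point $x^*+s$ has distance $s$ from $W$ and residual $O(s^{\sigma(k+1)})$.

(b) Let $n=m=l=1$ and $\Lambda=[0,3]$. If $k\le1$, take $Z=[-1,1]^2$ and families close to $F=y-x$, $g=-y$. Put $\hat\lambda=-F/\partial_yg$. Since $\partial_yg\ne0$ on $Z$, the feasible set is
$$W=\{z\in Z:\min\{\hat\lambda(z),-g(z)\}=0\}.$$
The Lipschitz mapping $(\hat\lambda,-g)$ is uniformly close to $(y-x,y)$, so it takes the value $(s,s)$ for all small $s\ge0$. At such a point $z$, the distance to $W$ is at least $cs$, and $\rho(z,s)=s^2$.

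If $k\ge2$, take $Z=\{0\}\times[-1,1]$ and families close to $F=h_u(y)$, $g=-1$. By (18), some member has the single feasible point $(0,y^*)$ with $|y^*|<1$. The point $z=(0,y^*+s)$ has distance $s$ from it and satisfies $\rho(z,0)=O(s^{k+1})$. □

Thus the degree of a residual does not by itself determine the exponent. For Lipschitz objectives, the residual $(w_1)_+^2$ requires $\gamma\ge2(k+1)$, whereas $(w_1)_+(w_2)_+$ requires only $\gamma\ge\max\{2,k+1\}$.

## References

1. Luo, Z. Q., Pang, J. S., and Ralph, D., *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, United Kingdom, 1996.
2. Lin, G. H., and Fukushima, M., *Some Exact Penalty Results for Nonlinear Programs and Mathematical Programs with Equilibrium Constraints*, Journal of Optimization Theory and Applications, Vol. 118, pp. 67–80, 2003.
3. Dedieu, J. P., *Penalty Functions in Subanalytic Optimization*, Optimization, Vol. 26, pp. 27–32, 1992.
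4. Jiao, L., Pham, T. S., and Tuyen, N. V., *Exact Penalty Functions in Optimization with Unbounded Constraint Sets*, arXiv:2507.03424, 2025.
5. Li, G., Mordukhovich, B. S., and Pham, T. S., *New Fractional Error Bounds for Polynomial Systems with Applications to Hölderian Stability in Optimization and Spectral Theory of Tensors*, Mathematical Programming, Vol. 153, pp. 333–362, 2015.
6. Basu, S., and Mohammad-Nezhad, A., *Improved Effective Łojasiewicz Inequality and Applications*, arXiv:2211.10034, 2022.
7. Kollár, J., *An Effective Łojasiewicz Inequality for Real Polynomials*, arXiv:math/9904161, 1999.
8. Spingarn, J. E., and Rockafellar, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
9. Scholtes, S., and Stöhr, M., *How Stringent Is the Linear Independence Assumption for Mathematical Programs with Complementarity Constraints?*, Mathematics of Operations Research, Vol. 26, pp. 851–863, 2001.
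10. Ioffe, A. D., *A Sard Theorem for Tame Set-Valued Mappings*, Journal of Mathematical Analysis and Applications, Vol. 335, pp. 882–901, 2007.
11. Hamada, N., Hayano, K., and Teramoto, H., *Characterization of Generic Parameter Families of Constraint Mappings in Optimization*, arXiv:2407.12333, 2024.
12. Hamada, N., Hayano, K., and Teramoto, H., *Constraint Qualification for Generic Parameter Families of Constraints in Optimization*, arXiv:2510.02381, 2025.
13. Kuo, T. C., *Characterizations of v-Sufficiency of Jets*, Topology, Vol. 11, pp. 115–131, 1972.
14. Kruger, A. Y., *Error Bounds and Hölder Metric Subregularity*, arXiv:1411.6414, 2014.
15. Tougeron, J. C., *Idéaux de Fonctions Différentiables*, Springer, Berlin, Germany, 1972.
16. van den Dries, L., and Miller, C., *Geometric Categories and o-Minimal Structures*, Duke Mathematical Journal, Vol. 84, pp. 497–540, 1996.
17. Pawłucki, W., *Le Théorème de Puiseux pour une Application Sous-Analytique*, Bulletin of the Polish Academy of Sciences, Mathematics, Vol. 32, pp. 555–560, 1984.
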